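# Random Graphs with Given Expected Degrees and an Exactly Triangular Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract**—The eigenvalue histograms of power-law networks are often described as triangular. We ask whether any degree distribution makes the limiting adjacency spectrum of a Chung-Lu random graph exactly a triangle, in the regime where the mean degree diverges. We prove that exactly one does, and we compute it. It is not a power law: it has no mass above $\sqrt{6/(2\log 2-1)}\approx 3.94$ times the mean degree, and the corner of the triangle is produced by vertices of low degree. The result follows from a criterion for even, compactly supported densities $f$ for which $-xf'(x)/f(x)$ is an operator monotone function of $x^2$. Up to scale, such a density is a limiting spectrum if and only if it is nonincreasing in $|x|$ and has edge exponent at least $1/2$. We also show that the shape $(1-|x|^a)^b$ on $(-1,1)$ occurs precisely when $a\le 2$ and $b\ge 1/2$, and that power-law degree distributions with finite mean produce a single peak without a corner.

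## 1 INTRODUCTION

THE shape of an eigenvalue histogram is often read as a fingerprint of the network that produced it. A semicircle suggests a homogeneous random graph. Since the numerical study of Farkas, Derényi, Barabási and Vicsek [2], a triangle has suggested a scale-free one. Such readings go from the spectrum to the degrees, whereas most of the theory goes in the opposite direction [1], [3], [5], [6].

The Chung-Lu model [4], in which the expected degree of every vertex is prescribed, allows the triangular reading to be tested. Preciado and Rahimian [1] expressed its limiting spectral moments as polynomials in the moments of the degree distribution, and compared the spectrum of a power law with a true triangle. They found that the kurtoses agree only at the exponent $\beta=2+\sqrt6$, where the sixth moments disagree.

Their computation excludes power laws but leaves open whether *some other* degree distribution gives the triangle. The moment relations of [1] can always be solved formally for the degree moments. The difficulty is to decide whether the resulting numbers are the moments of a positive measure on $[0,\infty)$, which amounts to infinitely many determinant inequalities.

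### 1.1 Main Contributions

All our results concern the limit in which both the graph size and the mean degree diverge. We show that the triangle is the spectrum of exactly one degree distribution. We give its density in terms of the root of an elementary equation, together with its support and its behavior at both endpoints (Theorem 2).

Existence is a special case of a necessary and sufficient condition that holds throughout an infinite-dimensional class of compactly supported shapes (Theorem 3). Its necessary half comes from constraints on the apex and the edge that do not depend on this class (Theorem 4). We also prove that the spectrum is unimodal whenever the logarithm of the degree has a log-concave density (Theorem 5). This covers the power-law and exponential profiles of [1].

Section 2 recalls the model and earlier work. Section 3 states the main results and outlines their proofs. Section 4 applies them to several families of shapes, Section 5 returns to power laws, and Section 6 concludes. The proofs are in Section 7.

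## 2 BACKGROUND & MOTIVATION

### 2.1 Chung-Lu Graphs and Their Degree Laws

Given expected degrees $w_1^{(n)},\dots,w_n^{(n)}$, put $\rho_n=1/\sum_i w_i^{(n)}$ and join vertices $i$ and $j$ independently with probability $\rho_nw_i^{(n)}w_j^{(n)}$. Let $\mathbf A_n$ be the adjacency matrix multiplied by $\sqrt{n\rho_n}$. Let $\nu_n$ be the empirical distribution of the numbers $n\rho_nw_i^{(n)}$, which are the expected degrees divided by their mean. With $\hat w_n$ and $\check w_n$ the largest and smallest expected degrees, the assumptions of [1] are:

**A1:** $\rho_n\hat w_n^2<1$ and $\rho_n\hat w_n^2\to0$.

**A2:** Every moment of $\nu_n$ has a finite limit.

**A3:** $n\rho_n\to0$, $n\rho_n\hat w_n=O(1)$, $n\rho_n\hat w_n^2\to\infty$, both $\hat w_n$ and $\hat w_n/\check w_n$ are $O(\log n)$, and $\rho_n\sum_i(w_i^{(n)})^2=o(n/\log n)$.

Under these assumptions $\nu_n$ converges weakly to a compactly supported measure with mean one.

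For a probability measure $\nu$ on $[0,\infty)$, write $\Lambda_k=\int w^k\,\nu(dw)$ for $k\in\mathbb Z$. We call $\nu$ a *degree law* if $0<\Lambda_1<\infty$. Unbounded degree laws are allowed, and a mean other than one only changes the scale.

The open upper and lower half-planes are $\mathbb C^+$ and $\mathbb C^-$. Logarithms, arguments and powers take their principal values.

### 2.2 From the Degree Law to the Spectrum

Let $\mu_\nu$ be the free multiplicative convolution of a degree law $\nu$ with the standard semicircle law. It is a symmetric probability measure, and dilating $\nu$ dilates $\mu_\nu$ by the same factor. We use the following known facts.

***Theorem 1 (Limiting Spectrum).***

*(i) [1, Theorem 2] Under A1 to A3, with $\nu=\lim\nu_n$, the empirical spectral distribution of $\mathbf A_n$ converges weakly, with probability one, to $\mu_\nu$. Its even moments are*

$$m_{2s}=\sum\frac{2}{s+1}\binom{s+1}{r_1,\dots,r_s}\Lambda_1^{r_1}\cdots\Lambda_s^{r_s},\tag{1}$$

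*where the sum is over nonnegative integers with $\sum r_j=s+1$ and $\sum jr_j=2s$.*

*(ii) [5], [6, Propositions 1.5 and 1.7 and Section 3] For every degree law there is an analytic $h:\mathbb C^+\to\mathbb C^-$, purely imaginary on the imaginary axis and continuous up to $\mathbb R\setminus\{0\}$, such that*

$$h(z)=\int\frac{w\,\nu(dw)}{z-wh(z)},\qquad G(z):=\int\frac{\mu_\nu(dx)}{z-x}=\int\frac{\nu(dw)}{z-wh(z)}=\frac{1+h(z)^2}{z}.\tag{2}$$

*Away from the origin, $\mu_\nu$ has the continuous density $f_\nu(x)=-\operatorname{Im}\big(h(x)^2\big)/(\pi x)$, which is real analytic wherever it is positive.*

Expanding (2) in powers of $1/z$ generates the rooted ordered trees counted in (1), which identifies the two descriptions. We call a symmetric law, or its density, *realizable* if it equals $\mu_\nu$ for some degree law $\nu$.

Equations (2) were derived for this model by Nadakuditi and Newman [5], who also argued that the spectral edges are generically of square-root type. Dembo, Lubetzky and Zhang [6] obtained the same limit for the configuration model, allowing unbounded degree laws. They also showed that two-point degree laws can give disconnected spectra. The influence of low degrees on the center of the spectrum is discussed in [3], and a singularity at the origin for exponentially distributed degrees is derived in [7].

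In free probability, realizable laws are called multiplicative mixtures of the Wigner law. Arizmendi and Pérez-Abreu [8] showed that the symmetric free stable laws are of this form. Pérez-Abreu and Sakuma [9] characterized the freely infinitely divisible mixtures in terms of $\nu$, and gave further examples and non-examples. The $S$-transform used in these papers shows that $\mu_\nu$ determines $\nu$. Their examples rely on closed forms for that transform, which the triangle lacks. We know of no earlier result that decides the realizability of the triangle or of the families in Section 4.

## 3 MAIN RESULTS

A degree law with mean one has a spectrum with variance one, so the only triangle that can occur is

$$f_\triangle(x)=\frac{\sqrt6-|x|}{6},\qquad|x|\le\sqrt6 .$$

Define

$$\Phi(\zeta)=(\zeta+1)\log(\zeta+1)-(\zeta-1)\big(\log(\zeta-1)+i\pi\big)-\zeta^2,\qquad w_*=\sqrt{\frac{6}{2\log2-1}}\approx3.941 .$$

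***Theorem 2 (The Triangular Spectrum).*** *There is exactly one degree law $\nu_\triangle$ whose spectrum has density $f_\triangle$. It has mean one and support $[0,w_*]$. For $0<w<w_*$, the equation $\Phi(\zeta)=6/w^2$ has a unique root $\zeta_w$ in the open first quadrant, and $\nu_\triangle$ has density*

$$g_\triangle(w)=-\frac{6}{\pi w^3}\operatorname{Im}\big(\zeta_w^{-2}\big).\tag{3}$$

*At the endpoints,*

$$g_\triangle(w)\sim\frac w3\quad(w\downarrow0),\qquad g_\triangle(w)\sim\frac{144}{w_*^6}\,\frac{w_*-w}{\log^2(w_*-w)}\quad(w\uparrow w_*).\tag{4}$$

Thus a sequence of graphs satisfying A1 to A3 has a triangular limiting spectrum if and only if $\nu_n\to\nu_\triangle$. Such sequences exist. If $\psi$ is the quantile function of $\nu_\triangle$, take

$$w_i^{(n)}=\max\{1,\psi(i/n)\log n\}.\tag{5}$$

Then $1/\rho_n\sim n\log n$, $\hat w_n\sim w_*\log n$ and $\check w_n\ge1$, which give A1 to A3 for large $n$. The same construction works for any compactly supported degree law with mean one.

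To state the general criterion, let $\mathcal P$ be the class of even probability densities $f$ with the following two properties, for some $L<\infty$.

1. The function $f$ is positive and differentiable on $(0,L)$ and vanishes on $(L,\infty)$.
2. The function
$$\kappa(t)=-t\,\frac{d}{dt}\log f(\sqrt t),\qquad 0<t<L^2,$$
extends analytically to $\mathbb C^+\cup(0,L^2)\cup\mathbb C^-$, with $\operatorname{Im}\kappa\ge0$ on $\mathbb C^+$.

By Loewner's theorem, the second property says that $\kappa$ is operator monotone. For $f\in\mathcal P$, the *edge exponent*

$$\tau(f)=\lim_{x\uparrow L}\frac{\log f(x)}{\log(L-x)}$$

always exists (Section 7.4).

***Theorem 3 (Realizable Shapes).*** *A density $f\in\mathcal P$ is realizable if and only if it is nonincreasing on $(0,L)$ and $\tau(f)\ge1/2$. Its degree law is then unique and compactly supported.*

For $f(x)=1-|x|$ we have $\kappa(t)=\frac12\sqrt t/(1-\sqrt t)$ and $\tau(f)=1$, so the triangle is covered. The necessity of the two conditions comes from the next result, which is not restricted to $\mathcal P$.

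***Theorem 4 (Constraints at the Apex and the Edge).*** *Let $\nu$ be a degree law with $\nu(\{0\})=0$.*

*(a) As $x\to0$, $\pi f_\nu(x)\to\Lambda_{-1}\in(0,\infty]$. If $\Lambda_{-1}<\infty$, then*

$$\pi f_\nu(x)\le\Lambda_{-1}\sqrt{1-\Lambda_{-1}^2x^2/4}\qquad\text{for }0<|x|\le\sqrt2/\Lambda_{-1}.\tag{6}$$

*(b) If $\Lambda_{-2}<\infty$, then $\pi f_\nu(x)=\Lambda_{-1}+o(|x|)$ as $x\to0$.*

*(c) If $\mu_\nu$ is supported in $[-L,L]$, then $\mu_\nu([L-\varepsilon,L])=O(\varepsilon^{3/2})$ as $\varepsilon\downarrow0$.*

By part (b), a corner at the origin requires $\Lambda_{-2}=\infty$. It is therefore a feature of the smallest degrees.

### 3.1 Proof Outline

Equations (2) say that the Cauchy transforms of $\nu$ and $\mu_\nu$ are related by a change of variable that can be written in terms of $\mu_\nu$ alone. To realize a given density, it suffices to invert this change of variable on the whole upper half-plane and check a sign. For this we continue the Cauchy transform through the support onto a second sheet. We borrow this device from work on free infinite divisibility by Belinschi, Bożejko, Lehner and Speicher [10] and by Hasebe [12].

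Our change of variable involves a square root of the continued transform, so that transform must be kept off the negative axis. Lemmas 2 and 3 achieve this by comparing the density, for each point of the second sheet, with the pure power that has the same complex value there. Lemma 4 then gives the global inverse for finite products of powers, and the general case follows by approximation.

### 3.2 The Case of Erdős-Rényi Random Graphs

For $\nu=\delta_1$ the spectrum is the semicircle $\pi f_\nu(x)=\sqrt{1-x^2/4}$. It belongs to $\mathcal P$, has edge exponent $1/2$, and gives equality in (6). The constant in (6) and the exponent in Theorem 4(c) are therefore sharp. No degree law can make the apex flatter than that of the semicircle of the same height.

## 4 FAMILIES OF REALIZABLE SHAPES

Densities in this section are given up to normalization.

***Corollary 1.***

*(i) For $a>0$ and $b>-1$, the density $(1-|x|^a)^b$ on $(-1,1)$ is realizable if and only if $a\le2$ and $b\ge1/2$.*

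*(ii) For $-1<q<1$, the $q$-Gaussian law is realizable if and only if $q\ge0$.*

*(iii) Up to scale, the triangle is the only realizable piecewise linear density.*

*Proof:* (i) If $a\le2$ and $b\ge1/2$, then $\kappa(t)=\frac{ab}2\,t^{a/2}/(1-t^{a/2})$ maps $\mathbb C^+$ into itself and $\tau=b$, so Theorem 3 applies. If $b<1/2$, Theorem 4(c) is violated. If $a>2$, then $f(0)-f(x)=o(x^2)$, which violates (6).

(ii) For $0<q<1$, put $r_k=(1+q^k)^2/((1-q)q^k)$, an increasing sequence. The $q$-Gaussian density (see [11]) is proportional to $(1-x^2/r_0)^{1/2}\prod_{k\ge1}(1-x^2/r_k)$ on $x^2<r_0$. Hence

$$\kappa(t)=\frac{t}{2(r_0-t)}+\sum_{k\ge1}\frac t{r_k-t},$$

and Theorem 3 applies. The case $q=0$ is the semicircle. For $q<0$ the kurtosis is $2+q<2$, whereas (1) gives $2\Lambda_2/\Lambda_1^2\ge2$. Formula (1) applies because a compactly supported spectrum has a compactly supported degree law (Lemma 1 below).

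(iii) By Theorem 1(ii), such a density is affine on each component of $\{x>0:f(x)>0\}$ and vanishes at every positive endpoint of that component. The component is bounded because $f$ is integrable. So there is only one component, and it has the form $(0,L)$. □

The family in (i) contains the triangle at $(a,b)=(1,1)$ and the parabola at $(2,1)$. The semicircle is the corner $(2,1/2)$ of the realizable region.

## 5 THE CASE OF POWER-LAW RANDOM GRAPHS

Spectra need not be unimodal, as the two-point examples of [6] show. The following condition rules out secondary peaks and gaps. Related unimodality questions for free multiplicative Brownian motion are studied in [14].

***Theorem 5 (A Single Peak).*** *Let $W$ have degree law $\nu$, and suppose that $\log W$ has a log-concave density. Then $f_\nu'(x)<0$ at every $x>0$ where $f_\nu(x)>0$. In particular, $\mu_\nu$ is unimodal and its support is an interval.*

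The hypothesis holds for any degree law with density proportional to $w^{-\beta}$ on an interval bounded away from zero. This includes truncated power laws, Pareto laws with $\beta>2$, and the exponential profile of [1, Section 4], which corresponds to $\beta=1$. These spectra have one peak and monotone flanks, as a triangle does. By Theorem 4(b), however, their peak has a horizontal tangent.

Table 1 compares $\nu_\triangle$ with the mean-one Pareto law singled out in [1]. The positive moments of $\nu_\triangle$ follow from (1) with $m_4=12/5$ and $m_6=54/7$. The value of $\Lambda_{-1}$ follows from Theorem 4(a).

| Degree law | Support | $\Lambda_{-1}$ | $\Lambda_2$ | $\Lambda_3$ |
|---|---|---|---|---|
| $\nu_\triangle$ | $[0,\,3.941]$ | $\pi/\sqrt6\approx1.283$ | $6/5$ | $297/175\approx1.697$ |
| Pareto, $\beta=2+\sqrt6$ | $[0.710,\,\infty)$ | $1.092$ | $6/5$ | $2.748$ |

**TABLE 1:** The degree law of the triangle and the power law with the same spectral kurtosis. Decimals are rounded.

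## 6 CONCLUSIONS

When the mean degree diverges, the triangular law is an exact Chung-Lu spectrum. The degree law behind it is unique, is bounded by four times its mean, and extends down to zero. In this regime an exactly triangular spectrum therefore excludes a power law.

Within the class $\mathcal P$, monotonicity and the edge exponent are the only obstructions to realizability. We have not characterized the realizable laws outside $\mathcal P$, and our results do not address graphs of bounded mean degree.

## 7 PROOF OF MAIN RESULTS

### 7.1 Recovering the Degree Law from the Spectrum

For a symmetric probability measure $\mu\neq\delta_0$ and a degree law $\nu$, define

$$y(t)=\int\frac{x^2\,\mu(dx)}{t-x^2},\qquad Y(u)=\int\frac{w\,\nu(dw)}{u-w},\qquad T(u)=u^2Y(u).$$

The values of $y$ and $Y$ on $(-\infty,0)$ determine $\mu$ and $\nu$, respectively. The function $T$ maps $(-\infty,0)$ onto itself with positive derivative.

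**Lemma 1 (Change of Variable).**

*(a) We have $\mu=\mu_\nu$ if and only if*

$$y(T(u))=Y(u)\quad\text{for all }u<0.\tag{7}$$

*In that case $\nu$ is determined by $\mu$, $\nu(\{0\})=\mu(\{0\})$, and $m_2=\Lambda_1^2$.*

*(b) Suppose $\mu=\mu_\nu$ is supported in $[-L,L]$. Then $U(t)=\sqrt{t/y(t)}$ maps $(L^2,\infty)$ onto some $(u_0,\infty)$ with $U'>0$, and its inverse is $T$. The measure $\nu$ is supported in $[0,u_0]$, and $u_0\le L^2/\Lambda_1$.*

*(c) Suppose realizable laws supported in $[-L,L]$ converge weakly to $\mu\ne\delta_0$. Then their degree laws converge weakly to a degree law $\nu$, and $\mu=\mu_\nu$.*

*Proof:* (a) Suppose $\mu=\mu_\nu$. For $z=i\eta$ with $\eta>0$, the number $u=z/h(z)$ is negative. By (2), $h^2=Y(u)$, $z^2=T(u)$ and $y(z^2)=zG(z)-1=h^2$. As $\eta$ varies, $u=T^{-1}(-\eta^2)$ covers $(-\infty,0)$, which proves (7). Conversely, (7) determines $y$ on the negative axis, and hence determines $\mu$.

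Equation (7) also gives $T^{-1}(t)=-\sqrt{t/y(t)}$ for $t<0$, so $\mu$ determines $\nu$. Letting $u\uparrow0$ equates the atoms at zero. Letting $u\to-\infty$ in $T(u)\,y(T(u))=(uY(u))^2$ gives $m_2=\Lambda_1^2$.

(b) On $(L^2,\infty)$ we have $y>0$, $y'<0$ and $ty(t)\ge m_2$. Hence $U'>0$ and $u_0\le L^2/\Lambda_1$.

The formula $U(t)=t/\sqrt{ty(t)}$ extends $U$ univalently to a neighborhood of infinity, and it equals $T^{-1}(t)$ for large negative $t$. Thus $Y=y\circ U^{-1}$ at all large points outside $[0,\infty)$. The right side continues analytically along $(u_0,\infty)$ with real values. Stieltjes inversion gives $\nu((u_0,\infty))=0$, and the identity $T(U(t))=t$ persists on $(L^2,\infty)$.

(c) The means of the degree laws converge to $\sqrt{m_2}>0$. By (b), their supports lie in a common compact set. The transforms converge locally uniformly on $(-\infty,0)$ along convergent subsequences, so every limit point is a degree law satisfying (7). Now apply (a). □

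### 7.2 Proof of Theorems 4 and 5

We start with identities at a point of the bulk, of the kind used by Silverstein and Choi [13] for sample covariance matrices.

Fix $x>0$ with $f_\nu(x)>0$. Then $h=h(x)=|h|e^{-i\alpha}$ with $0<\alpha<\pi/2$. The point $u=x/h=|u|e^{i\alpha}$ satisfies $Y(u)=h^2$ and $T(u)=x^2$. Put

$$\ell=\frac{2\cos\alpha}{|u|},\qquad I_k=\int\frac{w^k\,\nu(dw)}{|u-w|^2}.$$

Since $Y(u)=\bar uI_1-I_2$, we have $x^2=|u|^2uI_1-u^2I_2$. Its imaginary and real parts give

$$I_1=\ell I_2,\qquad I_2=|h|^2.\tag{8}$$

*Proof of Theorem 4:* (a) The identity $|u-w|^2=|u|^2(1-\ell w)+w^2$ gives $\Lambda_k=|u|^2(I_k-\ell I_{k+1})+I_{k+2}$ for $k=0,-1$. Together with (8), this yields

$$1-|h|^2=|u|^2\int\frac{(1-\ell w)^2}{|u-w|^2}\,\nu(dw),\qquad \Lambda_{-1}-\ell=|u|^2\int\frac{(1-\ell w)^2}{w\,|u-w|^2}\,\nu(dw).$$

So $|h|\le1$ and $\ell\le\Lambda_{-1}$. Since $|h|\cos\alpha=\ell x/2$,

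$$\pi f_\nu(x)=\frac{|h|^2\sin2\alpha}{x}=\ell|h|\sin\alpha\le\ell\sqrt{1-\ell^2x^2/4}.$$

The right side increases with $\ell$ as long as $\ell x\le\sqrt2$. This proves (6).

Next we show that $h(z)\to-i$ as $z\to0$ with $\operatorname{Im}z\ge0$. This holds along the imaginary axis, because $h(i\eta)^2=y(-\eta^2)\to-1$. At any point where $|h+i|\le1/2$, we have $|z-wh|\ge w/2$, and therefore $|z|\le4|z-wh|$. At such a point, (2) gives

$$|h+i|\le|1+h^2|\le\int\min\{4,\,2|z|/w\}\,\nu(dw).$$

The right side tends to zero with $z$. Hence $|h+i|$ never equals $1/2$ on a small punctured closed half-disc. That set is connected, so the bound holds throughout it, and $h\to-i$.

Finally, Fatou's lemma applied to

$$\pi f_\nu(x)=\int\frac{-w\operatorname{Im}h(x)}{|x-wh(x)|^2}\,\nu(dw)$$

gives $\liminf_{x\to0}\pi f_\nu(x)\ge\Lambda_{-1}$. With (6), this proves the limit.

(b) By (2) and dominated convergence, as $x\to0$,

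$$G(x)=-\frac{\Lambda_{-1}}h+x\int\frac{\nu(dw)}{wh\,(x-wh)}=-\frac{\Lambda_{-1}}h+x\Lambda_{-2}+o(x).$$

In particular $G(x)\to-i\Lambda_{-1}$. The relation $h^2=-1+xG$ then gives $h=-i(1+i\Lambda_{-1}x/2+o(x))$. Hence

$$G(x)=-i\Lambda_{-1}+\big(\Lambda_{-2}-\Lambda_{-1}^2/2\big)x+o(x),$$

and we take imaginary parts.

(c) We use Lemma 1(b). For $u>u_0$,

$$T(u)=\Lambda_1u+\Lambda_2+\int\frac{w^3\,\nu(dw)}{u-w}.$$

So $T''(u)\ge2\Lambda_3/u^3\ge c>0$ on $(u_0,u_0+1)$. Since $T'>0$, integrating $(T'^2)'\ge2cT'$ gives $T'(u)^2\ge2c\,(T(u)-L^2)$ there. Thus $U'(L^2+\varepsilon)=O(\varepsilon^{-1/2})$.

Because $y=t/U^2$ and $u_0>0$, the same bound holds for $y'(L^2+\varepsilon)$. The claim follows from

$$-y'(L^2+\varepsilon)\ge\frac{L^2-\varepsilon}{4\varepsilon^2}\,\mu_\nu\big(\{x:x^2\ge L^2-\varepsilon\}\big).\qquad\square$$

*Proof of Theorem 5:* Keep the notation above and put $Q=uY'(u)/Y(u)$. By (8),

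$$|Q|\le|u|I_1/I_2=2\cos\alpha<2.\tag{9}$$

We first show that $\operatorname{Im}Q\ge0$, by a single-crossing argument from the theory of total positivity [16]. Let $\phi$ be the density of $\log W$, and let

$$K(v)=\operatorname{Im}\frac{u^2e^v}{u-e^v}=\frac{|u|^3e^v(1-\ell e^v)\sin\alpha}{|u-e^v|^2}.$$

This function is positive to the left of $v_0=-\log\ell$ and negative to its right. Also $\int K\phi=\operatorname{Im}T(u)=0$. So $\phi$ has mass on both sides of $v_0$, and $\phi(v_0)>0$.

For $\varepsilon>0$, log-concavity shows that $\phi(v+\varepsilon)-\phi(v)\phi(v_0+\varepsilon)/\phi(v_0)$ is nonnegative for $v<v_0$ and nonpositive for $v>v_0$. Multiplying by $K$ and integrating gives

$$\operatorname{Im}\big(u^2Y(ue^\varepsilon)\big)=\int K(v)\,\phi(v+\varepsilon)\,dv\ge0 .$$

Equality holds at $\varepsilon=0$. Differentiating there gives $x^2\operatorname{Im}Q\ge0$.

By (9), $T'(u)=uY(u)(2+Q)\ne0$. So $u$ is a differentiable function of $x$, and $x\,dY/dx=2YQ/(2+Q)$. Differentiating $\pi f_\nu=-\operatorname{Im}Y/x$ yields

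$$\pi x^2f_\nu'(x)=-\operatorname{Im}\Big(Y\,\frac{Q-2}{Q+2}\Big)=-\frac{|h|^2}{|Q+2|^2}\Big[(4-|Q|^2)\sin2\alpha+4\operatorname{Im}Q\,\cos2\alpha\Big].$$

The bracket is positive if $\alpha\le\pi/4$. If $\alpha>\pi/4$, put $s=\sin\alpha$. By (9), the bracket is at least

$$8\cos\alpha\,(s^3-2s^2+1)=8\cos\alpha\,(1-s)(1+s-s^2)>0 .$$

Thus $f_\nu'<0$ wherever $f_\nu>0$ on $(0,\infty)$. By continuity, $f_\nu$ is nonincreasing on $(0,\infty)$. □

### 7.3 Realizing Finite Products

In this subsection $f$ is an even probability density on $(-1,1)$ such that $p(t)=\sqrt t\,f(\sqrt t)$ is a finite product

$$p(t)=C\,t^{\delta}\prod_j(s_j+t)^{-a_j}\prod_k(r_k-t)^{b_k}.\tag{10}$$

All the constants are positive, and we assume

$$\delta\le\tfrac12,\qquad1=r_1<r_2<\cdots,\qquad b_1>\tfrac12,\qquad\textstyle\sum_ja_j>1.\tag{11}$$

Formula (10) extends $p$ analytically to $\mathcal S=\mathbb C^+\cup(0,1)\cup\mathbb C^-$. For $\mu=f\,dx$ we have

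$$y(t)=\int_0^1\frac{p(s)}{t-s}\,ds .$$

On $[0,1]$, $p$ is Hölder continuous and vanishes at both endpoints. By the Plemelj-Privalov theorem, $y$ extends continuously to each closed half-plane, with $y(0)=-1$ and $y>0$ on $[1,\infty)$. By the jump formula, the restriction of $y$ to $\mathbb C^+$ has an analytic continuation $\tilde y$ to $\mathcal S$, and

$$\tilde y=y-2\pi i\,p\quad\text{on }\mathbb C^-.$$

Note that $\operatorname{Im}\tilde y<0$ on $\mathbb C^+\cup(0,1)$.

For $t=|t|e^{-i\theta}\in\mathbb C^-$, put

$$\omega_j=-\arg(s_j+t)\in(0,\theta),\qquad\omega_k'=\arg(r_k-t)\in(0,\pi-\theta).$$

Then $p(t)=|p(t)|e^{i\gamma}$, where

$$\gamma=\gamma(t)=-\delta\theta+\sum_ja_j\omega_j+\sum_kb_k\omega_k'>-\theta/2.\tag{12}$$

We will use an elementary inequality. For $\varphi,\varphi'\ge0$ with $0<\varphi+\varphi'<\pi$, and for $X,X'>0$,

$$X\sin\varphi+X'\sin\varphi'\ \ge\ \sin(\varphi+\varphi')\,X^{\varphi/(\varphi+\varphi')}X'^{\,\varphi'/(\varphi+\varphi')}.\tag{13}$$

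Indeed, concavity gives $\sin\varphi\ge\frac{\varphi}{\varphi+\varphi'}\sin(\varphi+\varphi')$, and similarly for $\varphi'$. The weighted inequality of arithmetic and geometric means then gives (13).

**Lemma 2 (Comparison with a Pure Power).** *Let $t\in\mathbb C^-$ and $\lambda=\gamma/\theta$. Then $p(s)\le|p(t)|\,(s/|t|)^{-\lambda}$ for $0<s<1$.*

*Proof:* Put $\xi=s/|t|$. We treat the factors of (10) separately. First, $s^\delta=|t|^\delta\xi^\delta$.

The law of sines in the triangle with vertices $0,s_j,s_j+t$, followed by (13), gives

$$\frac{s_j+s}{|s_j+t|}=\frac{\sin(\theta-\omega_j)+\xi\sin\omega_j}{\sin\theta}\ge\xi^{\omega_j/\theta}.$$

The law of sines in the triangle with vertices $0,r_k,t$ gives

$$\frac{r_k-s}{|r_k-t|}=\frac{\sin(\theta+\omega_k')-\xi\sin\omega_k'}{\sin\theta}\le\xi^{-\omega_k'/\theta}.$$

The last step is (13) with $(X,\varphi)=(\xi,\omega_k')$ and $(X',\varphi')=(\xi^{-\omega_k'/\theta},\theta)$. Raise these bounds to the powers in (10) and multiply. □

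Let $D=\{t\in\mathbb C^-:\gamma(t)<\pi/2\}$.

**Lemma 3 (Avoiding the Negative Axis).** *For $t\in D$, we have $\tilde y(t)\notin(-\infty,0]$.*

*Proof:* Put $N(\xi)=|e^{i\theta}-\xi|^2$. Let $P(\xi)=p(|t|\xi)/|p(t)|$ for $0<\xi<1/|t|$, and $P(\xi)=0$ otherwise. By Lemma 2, $0\le P(\xi)\le\xi^{-\lambda}$. Moreover,

$$\frac{y(t)}{|p(t)|}=\int_0^\infty\frac{P(\xi)\,d\xi}{e^{-i\theta}-\xi}=\int_0^\infty P(\xi)\,\frac{e^{i\theta}-\xi}{N(\xi)}\,d\xi .$$

The function $\sin\theta/(\pi N(\xi))$ is the Poisson kernel of $\mathbb C^+$ at $e^{i\theta}$.

*Case $\gamma\le0$.* By (12), $0\le-\lambda<1/2$. So $\operatorname{Re}z^{-\lambda}$ is a nonnegative harmonic function on $\mathbb C^+$, continuous up to the boundary. It dominates the Poisson integral of its boundary values, and its value at $e^{i\theta}$ is $\cos\gamma>0$. Hence $\operatorname{Im}y(t)\le\pi|p(t)|\cos\gamma$, and

$$\operatorname{Im}\tilde y(t)=\operatorname{Im}y(t)-2\pi|p(t)|\cos\gamma<0 .$$

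*Case $0<\gamma<\pi/2$.* We claim that

$$J:=\operatorname{Im}\frac{y(t)}{p(t)}=\int_0^\infty P(\xi)\,\frac{\sin(\theta-\gamma)+\xi\sin\gamma}{N(\xi)}\,d\xi\le\pi .$$

If $\gamma<\theta$, the numerator is positive and $0<\lambda<1$. We use $\int_0^\infty\xi^{-\lambda}(\xi+z)^{-1}d\xi=\pi z^{-\lambda}/\sin\pi\lambda$ at $z=e^{i(\pi-\theta)}$ to get

$$J\le\operatorname{Im}\Big(e^{-i\gamma}\int_0^\infty\frac{\xi^{-\lambda}\,d\xi}{e^{-i\theta}-\xi}\Big)=\operatorname{Im}\frac{-\pi e^{-i\pi\lambda}}{\sin\pi\lambda}=\pi .$$

If $\gamma\ge\theta$, apply (13) with $(X,\varphi)=(\xi^\lambda,\theta)$ and $(X',\varphi')=(1,\gamma-\theta)$. It bounds the numerator by $\xi^\lambda\sin\theta$, so $J\le\int_0^\infty\sin\theta\,d\xi/N(\xi)\le\pi$. The claim is proved.

It follows that $\operatorname{Im}(\tilde y/p)=J-2\pi<0$. If $\tilde y(t)$ were real and nonpositive, this imaginary part would equal $-\tilde y\sin\gamma/|p|\ge0$. □

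**Lemma 4 (Global Inversion).** *Under (10) and (11), $f$ is realizable, and its degree law satisfies $T(\mathbb C^+)\subset\mathcal S$.*

*Proof:* We first record two properties of $D$.

- It is bounded. As $|t|\to\infty$, uniformly in $\theta$,
$$\gamma=\Big(\sum a_j-\delta\Big)\theta+\Big(\sum b_k\Big)(\pi-\theta)+o(1),$$
and both coefficients exceed $1/2$.
- It has no accumulation point in $(1,\infty)$. At such a point $\theta\to0$ and $\omega_1'\to\pi$, so $\liminf\gamma\ge\pi b_1>\pi/2$.

The set $E=\mathbb C^+\cup(0,1)\cup D$ is open. By Lemma 3, the function

$$V(t)=\frac{\sqrt t}{\sqrt{\tilde y(t)}}$$

is analytic on $E$, with $2\arg V=\arg t-\arg\tilde y$. Let $\Omega=V^{-1}(\mathbb C^+)$. It contains $\mathbb C^+\cup(0,1)$. On $\Omega\cap D$ we have

$$-\pi<\arg\tilde y<\arg t<0.\tag{14}$$

In particular, $\operatorname{Im}\tilde y<0$ throughout $\Omega$.

*Step 1: $V:\Omega\to\mathbb C^+$ is proper.* Suppose $t_n\in\Omega$, $V(t_n)\to u\in\mathbb C^+$, and $t_n\to t_*$ in the Riemann sphere. Passing to subsequences as needed, we exclude each way in which $t_*$ could lie outside $E$.

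- If $t_*=\infty$, then eventually $t_n\in\mathbb C^+$. So $\tilde y\to0$ and $V\to\infty$.
- If $t_*=0$, then $\tilde y\to-1$ and $V\to0$.
- If $t_*\ge1$, then $\tilde y\to y(t_*)>0$ and $\arg V\to0$. Here we use $p(1)=0$ and the second property of $D$.
- If $t_*<0$ is approached from above, then $\arg t_n\to\pi$ and $\arg\tilde y\to-\pi$. So $\arg V\to\pi$.
- If $t_*<0$ is approached from below, then (14) forces $\arg V\to0$.
- If $t_*\in\mathbb C^-$ and $\gamma(t_*)=\pi/2$, then $\tilde y(t_*)=y(t_*)+2\pi|p(t_*)|$ has positive imaginary part.

The first five cases contradict $u\in\mathbb C^+$. The last contradicts $\operatorname{Im}\tilde y<0$ on $\Omega$. Hence $t_*\in E$ and $V(t_*)=u$, so $t_*\in\Omega$.

*Step 2: $V:\Omega\to\mathbb C^+$ is bijective.* Being proper and analytic, $V$ takes every value in $\mathbb C^+$ the same positive, finite number of times, counted with multiplicity.

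The restriction of $V$ to $\mathbb C^+$ continues analytically across the negative axis as $-\sqrt{t/y(t)}$. This function maps $(-\infty,0)$ onto itself with positive derivative.

Suppose $t_n\in\Omega$ and $V(t_n)\to u<0$. By the first two cases above, $t_n$ stays away from $0$ and $\infty$. Also $\arg t_n-\arg\tilde y(t_n)\to2\pi$, which forces $\arg t_n\to\pi$. Thus $t_n$ converges from above to the unique $t_*<0$ with $-\sqrt{t_*/y(t_*)}=u$. The continuation of $V$ is univalent near $t_*$, so values close to $u$ are taken only once. Hence every value is taken once. We have also shown that $V^{-1}$ extends continuously to $(-\infty,0)$.

*Step 3: construction of the degree law.* Define $Y=\tilde y\circ V^{-1}:\mathbb C^+\to\mathbb C^-$, so that $V^{-1}(u)=u^2Y(u)$. The function $Y$ extends continuously to $(-\infty,0)$ with values in $(-1,0)$. Its limits there are $Y(0-)=-1$ and $Y(-\infty)=0$.

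By reflection, $v\mapsto-Y(-v)$ is analytic off $(-\infty,0]$, is positive on $(0,\infty)$, maps $\mathbb C^+$ to $\mathbb C^-$, and vanishes at $+\infty$. The characterization of Stieltjes functions [15, Chapter 7] gives a positive measure $M$ on $[0,\infty)$ with

$$-Y(-v)=\int\frac{M(dw)}{v+w}.$$

Letting $v\downarrow0$ shows that $M(\{0\})=0$ and that $\nu(dw)=M(dw)/w$ is a probability measure. Its transform is $Y$, and $T=V^{-1}$ takes values in $\Omega\subset\mathcal S$. Identity (7) holds by construction. Since $(uY(u))^2=T(u)\,y(T(u))\to m_2$ as $u\to-\infty$, the mean of $\nu$ is finite and positive. Lemma 1(a) completes the proof. □

### 7.4 Proof of Theorem 3

By scaling, take $L=1$. The Nevanlinna representation [15, Chapter 6] of $\kappa$ has a measure carried by $(-\infty,0]\cup[1,\infty)$. As $t\uparrow1$, $(1-t)\kappa(t)$ tends to the mass of this measure at $1$. By l'Hôpital's rule, $\tau(f)$ exists and equals that mass.

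*Necessity.* Suppose $f$ is realized by $\nu$. Then $\nu(\{0\})=0$ by Lemma 1(a). The function $\kappa$ is nondecreasing on $(0,1)$. If $\kappa(t_0)<0$ for some $t_0$, then $\kappa\le\kappa(t_0)$ on $(0,t_0)$, so $f(x)\to0$ as $x\to0$. This contradicts Theorem 4(a). Hence $\kappa\ge0$, and $f$ is nonincreasing.

If $\tau(f)<\tau'<1/2$, then $f(x)\ge(1-x)^{\tau'}$ near $1$, contradicting Theorem 4(c).

*Sufficiency.* Since $\kappa\ge0$, the limit $c_0=\kappa(0+)$ is finite and nonnegative. Subtracting it in the Nevanlinna representation gives

$$\kappa(t)=c_0+c_1t+\int_{(0,\infty)}\frac{t\,M_-(ds)}{s+t}+\int_{[1,\infty)}\frac{t\,M_+(dr)}{r-t}.$$

Here $c_1\ge0$, the measures $M_\pm$ are positive, and $M_+(\{1\})=\tau(f)\ge1/2$. Near zero, $f(x)$ is at least a constant times $x^{-2c_0}$. Integrability therefore forces $c_0<1/2$.

Approximate the two integrals by finite sums, keeping the atom at $1$. Replace $c_1t$ by $c_1nt/(n+t)$, and add

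$$\frac{2t}{n+t}+\frac1n\,\frac{t}{1-t}.$$

This produces nonnegative, nondecreasing functions $\kappa_n$ that converge to $\kappa$ locally uniformly on $(0,1)$. The probability density $f_n$ associated with $\kappa_n$ satisfies (10) and (11), with $\delta=1/2-c_0$. It is realizable by Lemma 4.

Choose $x_0\in(0,1)$ and $c$ with $\kappa(x_0^2)<c<1/2$. Then $f_n(x)/f_n(x_0)\to f(x)/f(x_0)$ on $(0,1)$. For large $n$, these ratios are bounded by the integrable function $\max\{1,(x_0/x)^{2c}\}$. Dominated convergence gives $f_n\to f$ in $L^1$.

By Lemma 1, $f$ is realizable, and its degree law is unique and compactly supported. □

We record one further consequence. The functions $T_n$ of the approximating degree laws converge to the nonconstant function $T$ locally uniformly on $\mathbb C^+$. They omit every value outside $\mathcal S$. By Hurwitz's theorem, when $L=1$,

$$T(\mathbb C^+)\subset\mathcal S.\tag{15}$$

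### 7.5 Proof of Theorem 2

We work with $f(x)=1-|x|$ and dilate by $\sqrt6$ at the end. Theorem 3 provides a unique degree law $\nu$.

*The transform.* The moments of $f$ are $m_{2k}=1/((k+1)(2k+1))$. For $|\zeta|<1$ and $t=\zeta^{-2}$, therefore,

$$\frac{y(t)}t=\sum_{k\ge2}\frac{\zeta^{2k}}{k(2k-1)}=(1+\zeta)\log(1+\zeta)+(1-\zeta)\log(1-\zeta)-\zeta^2=:\Phi_0(\zeta).$$

The map $t\mapsto t^{-1/2}$ sends $\mathcal S$ onto the right half-plane slit along $(0,1]$, where $\Phi$ is analytic. It sends $\mathbb C^+$ onto the fourth quadrant. We have $\Phi=\Phi_0$ in the fourth quadrant and $\Phi=\Phi_0+2\pi i(1-\zeta)$ in the first.

By (15), $Z(u)=T(u)^{-1/2}$ is an analytic map of $\mathbb C^+$ into the slit half-plane. Equation (7) and analytic continuation from the negative axis give

$$\Phi(Z(u))=u^{-2},\qquad Y(u)=u^{-2}Z(u)^{-2},\qquad u\in\mathbb C^+.\tag{16}$$

*The support.* By Lemma 1(b), $\nu$ is supported in $[0,u_0]$, where $u_0^{-2}=\Phi_0(1)=2\log2-1$. There is no atom at $0$, by Lemma 1(a). There is none at $u_0$, because $Y(u)\le y(1)<\infty$ for $u>u_0$.

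*The density.* In the open first quadrant,

$$\operatorname{Im}\Phi'(\zeta)=\arg(\zeta+1)-\arg(\zeta-1)-\pi-2\operatorname{Im}\zeta<-\pi .$$

Integrating along segments shows that, in this quadrant,

$$|\Phi(\zeta)-\Phi(\zeta')|\ge\pi|\zeta-\zeta'|.\tag{17}$$

In particular, $\Phi$ is injective there.

Fix $0<w<u_0$ and let $u\to w$ within $\mathbb C^+$. Since $|\Phi|\to\infty$ at infinity, $Z(u)$ stays bounded. Also

$$uY(u)=\Lambda_1+\int\frac{s^2\,\nu(ds)}{u-s}\in\mathbb C^-,$$

so $\arg T(u)<\arg u$ and $\arg Z(u)>-\frac12\arg u$. Every limit point of $Z(u)$ thus lies in the closed first quadrant. On the boundary of that quadrant, the limiting values of $\Phi$ are as follows.

- On the positive imaginary axis, $\operatorname{Im}\Phi=2\pi$.
- On the upper side of $[0,1)$, $\operatorname{Im}\Phi=2\pi(1-\zeta)>0$.
- On $(1,\infty)$, $\operatorname{Im}\Phi=-\pi(\zeta-1)<0$.
- On the lower side of $[0,1)$, and at $1$, we have $0\le\Phi\le u_0^{-2}$.

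None of these values equals $w^{-2}$. By (16) and (17), the equation $\Phi(\zeta)=w^{-2}$ has exactly one root $Z(w)$ in the open first quadrant, and $Z(u)\to Z(w)$. So $Y$ extends continuously to $(0,u_0)$. Stieltjes inversion shows that $\nu$ has the density

$$g(w)=-\frac{\operatorname{Im}\big(Z(w)^{-2}\big)}{\pi w^3}>0,\qquad0<w<u_0 .$$

*The lower endpoint.* As $w\downarrow0$ we have $Z(w)\to\infty$, where

$$\Phi(\zeta)=-\zeta^2-i\pi\zeta+i\pi+2\log\zeta+2+O(\zeta^{-2}).$$

Hence $Z(w)=\xi+i\eta\sim i/w$. The equation $\operatorname{Im}\Phi=0$ reads $\xi(2\eta+\pi)=2\pi+o(1)$, so $\xi\eta\to\pi$. Therefore

$$g(w)=\frac{2\xi\eta}{\pi w^3|Z(w)|^4}\sim2w .$$

*The upper endpoint.* As $w\uparrow u_0$, (17) gives $Z(w)=1+\varepsilon e^{i\vartheta}$ with $\varepsilon\to0$ and $0<\vartheta<\pi/2$. Expanding $\Phi$ at $1$,

$$w^{-2}-u_0^{-2}=\varepsilon e^{i\vartheta}\big[\log(1/\varepsilon)+\log2-1-i(\pi+\vartheta)+O(\varepsilon)\big].$$

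Comparing arguments and moduli gives

$$\vartheta\sim\frac{\pi}{\log(1/\varepsilon)},\qquad\varepsilon\log(1/\varepsilon)\sim\frac{2(u_0-w)}{u_0^3}.$$

Since $-\operatorname{Im}(Z^{-2})\sim2\varepsilon\vartheta$, we obtain

$$g(w)\sim\frac{4(u_0-w)}{u_0^6\log^2(u_0-w)} .$$

Finally, $\nu$ has mean $\sqrt{m_2}=1/\sqrt6$. Setting $g_\triangle(w)=g(w/\sqrt6)/\sqrt6$ and $w_*=\sqrt6\,u_0$ gives a degree law with mean one that satisfies (3) and (4). □
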